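# Stochastic Nesterov Momentum Caps the Effective Hessian Rank: Generalization of Stable Minima in Deep Analytic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Lin and Li (2016) placed the stochastic gradient (SG), heavy-ball (SHB) and Nesterov (SNAG) methods in one family, and asked how the momentum term affects generalization in deep learning. We study this question for the possible limits of training. The setting is a fully connected network with analytic activation, the square loss, noiseless labels from a non-constant analytic target, and bounded inputs with a density. Examples enter each mini-batch independently.

Consider SNAG with step size $\alpha$, momentum $\beta$, $n$ examples and mean batch size $B\le n/2$. We show that it can settle only at minima whose Hessian has at most $8B$ eigenvalues above $(1-\beta)/(\alpha\beta)$. This holds in the usual sense of linear stability. It holds almost surely for the nonlinear iteration once Gaussian noise of arbitrarily small total variance is added. We then prove that, for almost every sample of size $n>L(\rho+1)^2$, every interpolating network with $L$ hidden layers and Hessian rank at most $\rho$ equals the target, whatever its width and weights.

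Consequently, with $O(LB^2)$ examples, the test error of all limits of SNAG in a given ball tends to zero as $\beta\to1$. The sample size does not depend on the width or the radius, although the required $\beta$ does. When the target is a narrow network, such limits are reached with positive probability for suitable $\alpha$ and $B$. For SG and SHB we give narrow targets for which, however large the sample, a wide enough network has an arbitrarily bad minimum that is attracting under every tuning that keeps the target network stable.

## 1 Introduction

The heavy-ball method of Polyak (1964) and the accelerated method of Nesterov (1983) are routinely run with mini-batch gradients to train neural networks (Sutskever et al., 2013). Yang, Lin and Li (2016) showed that both, together with SG, are cases of one stochastic unified momentum (SUM) method with a free parameter $s$. Their convergence bounds have the same order for all three methods. In their experiments the training errors were also similar, but the test errors were not, and SNAG did best of the three. They left open how to analyze the effect of the momentum term on the generalization of deep networks.

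Later work gives partial answers. Algorithmic stability yields upper bounds on the generalization gap (Yan et al., 2018; Lei et al., 2026), but upper bounds alone cannot separate the methods. Benefits of heavy-ball momentum are known in particular shallow models (Jelassi and Li, 2022; Papazov et al., 2024). At small learning rates, SHB and SG have the same limiting dynamics (R. Wang et al., 2024).

Another approach asks which minima are dynamically stable (Wu et al., 2018). For SG, stability bounds the trace and the top eigenvalue of the Hessian. This gives generalization for some two-layer networks (Wu and Su, 2023; Qiao et al., 2024), but flat minima can also generalize badly (Wen et al., 2023; Liang et al., 2025).

This paper shows that SNAG imposes a different constraint, and that this constraint controls the test error at any depth. We work with analytic activations and noiseless analytic targets, under the assumptions of Section 2. Statements about limits of the iterates refer to SUM with a vanishing Gaussian perturbation.

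- **A rank cap.** For $s,\beta>0$, the Hessian at a stable minimum or a limit of SUM has effective rank $O(sB)$ at the scale $(1-\beta)/(s\beta\alpha)$ (Theorem 1).
- **Low rank determines the function.** An interpolating network whose Hessian rank is below about $\sqrt{n/L}$ equals the target. The order $\sqrt n$ is sharp for $L=3$ (Theorem 2).
- **Generalization of SNAG.** With $O(LB^2)$ examples, every limit in a given ball has small test error once $\beta$ is close enough to one. For narrow targets and suitable $\alpha$ and $B$, such limits occur with positive probability (Theorem 3).
- **Failure of SG and SHB.** For some narrow targets, and for arbitrarily large samples, neither method can keep the target network stable while rejecting the bad minima of a wide network (Theorem 4).

To our knowledge, Theorem 3 is the first guarantee for the stable minima of a standard optimizer on deep nonlinear networks in which the sample size is independent of both the width and the size of the weights.

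Several ingredients come from earlier work. Renewal equations for momentum on quadratic losses were developed by Paquette and Paquette (2021) and Velikanov et al. (2023). Stability thresholds for SHB and SNAG were studied by Andreyev et al. (2026), Morwani et al. (2026) and J.-N. Wang et al. (2026). The last of these traces the difference between the two methods to the curvature adaptivity of Nesterov's step. Lemma 1 is a calculation of the same kind. Using noise to exclude unstable limits is in the spirit of Pemantle (1990), and Lemma 4 is a dimension count of the type used by Sontag (2002). The closest result to Theorem 2 is that of Zhang et al. (2025), who relate the Jacobian rank to recovery in the *linearized* model at a target network. Theorem 2 concerns all interpolators of the nonlinear model.

Section 2 sets up the model and the methods. Section 3 states and proves the theorems, and Section 4 concludes. The lemmas are proved in the appendix.

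## 2 Momentum Methods on Deep Networks

A network with $L\ge1$ hidden layers of arbitrary widths and weights $x=(W_1,\dots,W_{L+1})$ computes
$$h_0=a\in\mathbb R^d,\qquad h_l=\sigma(W_l\bar h_{l-1})\quad(1\le l\le L),\qquad m(x,a)=W_{L+1}\bar h_L,$$
where $\bar h=(h,1)$. Given a target $m_*$ and inputs $a_1,\dots,a_n$, the residuals, training loss and test error are
$$r_i(x)=m(x,a_i)-m_*(a_i),\qquad f(x)=\frac{\|r(x)\|^2}{2n},\qquad \operatorname{err}(x)=\mathrm E_{a\sim\mathcal D}\big(m(x,a)-m_*(a)\big)^2 .$$
Let $J(x)$ be the Jacobian of $r$, and let $K(x)=J(x)J(x)^\top/n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We call $x$ an *interpolator* if $r(x)=0$. At an interpolator $\nabla^2f=J^\top J/n$, which has the same nonzero eigenvalues as $K$. If $e$ is the unit vector of the output bias, then $J(x)e=\mathbf 1$ for every $x$.

**Assumption A** (used throughout). The activation $\sigma$ is real-analytic on $\mathbb R$. The target $m_*$ is real-analytic on $\mathbb R^d$ and is not constant. The inputs are independent draws from a distribution $\mathcal D$ with a density and compact support.

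**Assumption B** (used where stated). The activation is not a polynomial and $\sigma(0)=0$, as for tanh, SiLU and GELU. The target is computed by a *teacher* network $x_*$ with $L$ hidden layers of width at most $N_*$.

Under Assumption B, adding units whose incoming and outgoing weights are zero changes neither $m$ nor $K$. We use this to regard $x_*$ as a point of any wider architecture. Let $\phi_1,\dots,\phi_p$ be an $L^2(\mathcal D)$-orthonormal basis of the span of the functions $\partial_{x_j}m(x_*,\cdot)$, and put
$$\Gamma=\sup_{a\in\operatorname{supp}\mathcal D}\ \sum_{j=1}^p\phi_j(a)^2,\qquad G=\sup_{a\in\operatorname{supp}\mathcal D}\|\nabla_xm(x_*,a)\| .$$
Both are finite and depend only on the teacher and $\mathcal D$. The dimension $p$ is at most the number of teacher weights. We have $\Gamma\ge p$, and $\Gamma=O(p)$ when the $\phi_j$ are bounded by a constant.

### 2.1 The unified method and its linearization

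SUM has parameters $\alpha>0$, $\beta\in[0,1)$ and $s\ge0$. In terms of the velocity $v_k$, with $v_0=0$, it reads
$$x_{k+1}=x_k+\beta v_k-c_1\mathcal G_k,\qquad v_{k+1}=\beta v_k-c_2\mathcal G_k,\tag{1}$$
where $c_1=(1+s\beta)\alpha$ and $c_2=c_1-s\alpha$. The choices $s=0$, $s=1$ and $s=1/(1-\beta)$ give SHB, SNAG and SG. Where stated, $\beta$ is replaced at step $k$ by a deterministic $\beta_k$, with $\alpha$ and $s$ fixed.

Each example enters the batch $\mathcal B_k$ independently with probability $B/n\in(0,1)$, and
$$\mathcal G_k=\frac1B\sum_{i\in\mathcal B_k}r_i(x_k)\nabla r_i(x_k)+\delta_k\zeta_k,\qquad \delta_k=\frac{\delta}{\sqrt{k+2}\,\log(k+2)} .\tag{2}$$
The $\zeta_k$ are independent standard Gaussian vectors. The constant $\delta>0$ may be arbitrarily small, and $\sum_k\delta_k^2=O(\delta^2)$. We write
$$D_k=\frac nB\operatorname{diag}(1_{i\in\mathcal B_k}),\qquad b=\frac{B}{1-B/n}.$$
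The diagonal entries of $D_k$ have mean $1$ and variance $n/b$.

The *linearization* at an interpolator $\bar x$ is (1) with $\mathcal G_k=\frac1nJ^\top D_kJw_k$, where $w_k=x_k-\bar x$ and $J=J(\bar x)$. It has the form $Y_{k+1}=A_kY_k$, with $Y_k=(w_k,v_k)$ and i.i.d. matrices $A_k$. We call $\bar x$ *stable* if $\limsup_k(\mathrm E\|Y_k\|^2)^{1/k}\le1$ for every $Y_0$. This is a weak form of mean-square linear stability, and it does not involve the Gaussian perturbation.

The methods differ through one function. Put $\kappa=\frac{(1+2s\beta)\alpha}{2(1+\beta)}$ and
$$\varphi(\lambda)=\frac{\alpha\lambda}{2(1-\beta+s\beta\alpha\lambda)}\left(1+\frac{(1+2s\beta)\kappa\lambda}{1-\kappa\lambda}\right),\qquad 0<\lambda<1/\kappa .\tag{3}$$
Set $\varphi(0)=0$, and $\varphi(\lambda)=\infty$ for $\lambda\ge1/\kappa$. A finite bound on $\varphi(K)$ therefore includes the requirement $\kappa\|K\|<1$. We also use these definitions at $\beta=1$ when $s>0$.

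## 3 Unified Analysis of Stability and Generalization

### 3.1 Main results

#### 3.1.1 Stability

**Theorem 1** (Limits of SUM). Fix an architecture, a data set and a starting point.

(a) Let $\beta_k\to\beta\in[0,1]$, with $s>0$ if $\beta=1$. Every interpolator that is stable for the momentum $\beta$ satisfies
$$\operatorname{tr}\varphi(K)\le b.\tag{4}$$
Almost surely, if the iterates (1)–(2) converge, their limit is an interpolator that satisfies (4).

(b) Let $\beta<1$ be constant. An interpolator $\bar x$ is stable if
$$n\max_i\varphi(K)_{ii}<b.\tag{5}$$
If also $K(\bar x)\succ0$, then for every neighborhood of $\bar x$, the iterates converge with positive probability to an interpolator in that neighborhood.

**Remark.** Conditions (4) and (5) differ only in using the average or the maximum of the diagonal of $\varphi(K)$, and in the case of equality. For SG and SHB, (3) simplifies to
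$$\varphi(\lambda)=\frac{\alpha\lambda}{2(1-\beta)(1-\kappa\lambda)},\tag{6}$$
so (4) bounds the trace of the Hessian. For $s,\beta>0$, (4) implies
$$\sum_{j:\lambda_j>0}\frac{\lambda_j}{\lambda_j+\lambda_0}\le2s\beta b,\qquad \lambda_0=\frac{1-\beta}{s\beta\alpha}.\tag{7}$$
If $B\le n/2$, then $b\le 2B$, and at most $8sB$ eigenvalues exceed $\lambda_0$. For SG this is no stronger than the trace bound. For SNAG, the limit $\beta\to1$ sends $\lambda_0$ to zero while the ceiling $1/\kappa$ stays of order $1/\alpha$. SNAG then tolerates a few large eigenvalues but not many small ones.

The perturbation is what turns mean-square instability into an almost-sure statement. Without it, almost-sure behavior is governed by a Lyapunov exponent (Chemnitz and Engel, 2025), which can be negative while second moments grow.

#### 3.1.2 Generalization

**Theorem 2** (Low rank determines the function).

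(a) Let $\rho\ge0$ be an integer and let $n>L(\rho+1)^2$. For almost every sample, and simultaneously for all widths, every interpolator with $\operatorname{rank}\nabla^2f(x)\le\rho$ satisfies $m(x,a)=m_*(a)$ for all $a\in\mathbb R^d$.

(b) Suppose Assumption B holds and $L=3$. For any $n$ distinct inputs, some architecture has an interpolator with $\operatorname{err}(x)>0$ and $\operatorname{rank}\nabla^2f(x)\le C\sqrt n$. The constant $C$ depends only on $d$ and $N_*$.

**Theorem 3** (Generalization of SUM). Let $s>0$, $B\le n/2$ and $n>L(8sB+1)^2$. For almost every sample, (a) and (b) hold for all widths and all starting points.

(a) For every $R>0$ there are $C,c>0$ such that the following holds for all $\alpha>0$, $\beta\in(0,1)$ and $\delta>0$. Every stable interpolator $x$ with $\|x\|\le R$ satisfies
$$\operatorname{err}(x)\le C\left(\frac{1-\beta}{s\beta\alpha}\right)^{c}.\tag{8}$$
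Almost surely, if the iterates converge to a point $x$ with $\|x\|\le R$, then $x$ satisfies (8).

(b) Let $\beta_k\to1$, as in Nesterov's schedule $\beta_k=k/(k+3)$. Almost surely, if the iterates converge, their limit computes $m_*$ exactly.

(c) Suppose also that Assumption B holds, that $sB\ge4\Gamma$, that all hidden widths exceed $N_*+n$, and that $R>\|x_*\|$. With probability at least $1-\Gamma e^{-n/(8\Gamma)}$ over the sample, the following holds for all constant $\beta\in[1/2,1)$ and all $\alpha\le(1+2s)^{-2}G^{-2}$. The teacher is stable, and from every starting point the iterates converge with positive probability to a point of norm less than $R$.

**Remark.** SNAG with $B=\lceil4\Gamma\rceil$ thus needs only $O(L\Gamma^2)$ examples, whatever the width and the radius. Batches of mean size one also work, with $s=4\Gamma$.

The constants in (8) depend on the sample, the target, $\mathcal D$, the architecture, $sB$ and $R$, and we do not compute them. The required $1-\beta$ may be very small. Part (c) shows that (a) is not vacuous. We prove no corresponding convergence statement for (b).

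**Theorem 4** (SG and SHB). Suppose Assumption B holds and $L\ge2$, and fix any $n$ and any $E>0$. With probability at least $1-\Gamma e^{-n/(8\Gamma)}$ over the sample, the following holds for all sufficiently large widths and $R$. The thresholds do not depend on $\alpha,\beta,B$ or $\delta$.

(a) Run SG or SHB with any $\alpha$, $\beta<1$ and $B$ such that the teacher is stable at step size $3G^2\alpha$. From every starting point, with positive probability, the iterates converge to an interpolator with $\|x\|\le R$ and $\operatorname{err}(x)\ge E$.

(b) Suppose the output layer of the teacher, and hence the target, is first multiplied by $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on the teacher and $\mathcal D$. Then the same conclusion holds whenever the scaled teacher is stable at the step size $\alpha$ itself.

**Remark.** Scaling the output layer does not change $\Gamma$. Take $n$ as in Theorem 3, with the target, architecture and ball of Theorem 4(b). SNAG can then be tuned so that the teacher is stable and every limit in the ball has arbitrarily small error. SG and SHB cannot. Theorem 4 says nothing about tunings at which the teacher is unstable.

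The order of the quantifiers matters. For $L\ge2$ and a fixed tuning as in Theorem 3(c), Lemma 7 below also produces bad limits of SNAG in a larger architecture and ball. Some dependence of the constants in (8) on the model class is therefore necessary.

### 3.2 Analysis

Below, $c$ and $C$ denote positive constants that may change from line to line and do not depend on the iteration number.

#### 3.2.1 Proof of Theorem 1

**Lemma 1.** Consider the linearization at an interpolator.

(a) If (4) fails and every entry of $Jw_0$ is nonzero, then $\sum_k\theta^k\,\mathrm E\|Y_k\|^2=\infty$ for some $\theta\in(0,1)$.

(b) If $\beta<1$ and (5) holds, then $\sum_k\mathrm E(\|Jw_k\|^2+\|v_k\|^2)<\infty$ for every $Y_0$, and the interpolator is stable.

**Lemma 2.** Suppose the conclusion of Lemma 1(a) holds for $Y_0=Y_*$. Then there are $\gamma>1$ and a quadratic form $V$, possibly indefinite, such that $V(Y_*)>0$ and
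$$\mathrm E\,V(A_0Y)\ge\gamma V(Y)+c\|Y\|^2\quad\text{for all }Y .$$

**Lemma 3.** Let $\beta<1$, and let $\bar x$ be an interpolator with $K(\bar x)\succ0$ at which the conclusion of Lemma 1(b) holds. For every starting point and every neighborhood of $\bar x$, the iterates converge with positive probability to an interpolator in that neighborhood.

Lemmas 1 and 3 give part (b). Lemma 1(a) with $w_0=e$ gives the first claim of part (a). It remains to prove the almost-sure claim.

*Every limit is an interpolator.* Adding example $i$ to $\mathcal B_k$ moves $x_{k+1}$ by at least $\alpha|r_i(x_k)|/B$, because $\|\nabla r_i\|\ge1$. Given the past, the event
$$\|x_{k+1}-x_k\|\ge\alpha|r_i(x_k)|/(2B)$$
therefore has probability at least $\min(B/n,1-B/n)$. It occurs infinitely often almost surely, so $r_i$ vanishes at any limit.

*Nearby runs separate.* Fix an interpolator $\bar x$ at which (4) fails. Apply Lemmas 1(a) and 2 with $Y_*=(c_1e,c_2e)$. Consider two runs that share $\mathcal B_k$ and $\zeta_k$, and whose positions at time $k$ lie in a small open ball $U$ around $\bar x$. The Gaussian terms cancel in the difference $\Delta$ of their states. Hence the next difference is $\Delta'=(A_k+E_k)\Delta$, where $\|E_k\|$ is uniformly as small as we wish if $U$ is small and $k$ is large. We choose $U$ so that, for all large $k$,
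$$\mathrm E[V(\Delta')\mid\text{past}]\ge\gamma V(\Delta),\qquad\|\Delta'\|\le M\|\Delta\|,\tag{9}$$
with a constant $M>\sqrt\gamma$. Define $\vartheta\in(0,1)$ by $M^{2\vartheta}=\gamma$.

*A run leaves $U$ with a probability that is not too small.* Fix a large $k$ and condition on the past. Form a second run by replacing $\zeta_k$ with $\zeta_k-2\langle\zeta_k,e\rangle e$ and keeping all other randomness. The two runs have the same conditional law. Let $\Delta_j$ be the difference of their states at time $k+1+j$. Let $\tau$ be the first $j\ge0$ at which either position is outside $U$.

Condition further on an outcome of step $k$ with $1\le|\langle\zeta_k,e\rangle|\le2$. This event has probability more than $1/4$. As $\beta_k\to\beta$, the direction of $\Delta_0$ approaches that of $\pm Y_*$, so
$$V(\Delta_0)\ge c\delta_k^2,\qquad \|\Delta_0\|\le C\delta_k .$$
By (1), $v_{t+1}=x_{t+1}-x_t+s\alpha\mathcal G_t$. The difference of the velocities is therefore bounded while both positions stay in $U$. With (9), this gives $\|\Delta_j\|\le C\min(1,M^j\delta_k)$ for $j\le\tau$. Since $\min(1,t)\le t^\vartheta$,
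$$\gamma^{-j}|V(\Delta_j)|\le C\min(\gamma^{-j},\delta_k^{2\vartheta}),\qquad j\le\tau .$$
By (9), the process $\gamma^{-j}V(\Delta_j)$ stopped at $\tau$ is a submartingale. For every $N$ we obtain
$$c\delta_k^2\le C\delta_k^{2\vartheta}\Pr(\tau\le N)+C\gamma^{-N}.$$
Taking $N$ to be a large multiple of $\log k$ gives $\Pr(\tau\le N)\ge c\delta_k^{2-2\vartheta}$.

Now undo the conditioning on step $k$, and use that the two runs have the same law. Whatever the past, the original run is outside $U$ at one of the next $N+1$ times with probability at least $c\,k^{\vartheta-1}/\log^2k$.

*Conclusion.* The interval $[k,2k]$ contains at least $ck/\log k$ disjoint blocks of this kind. So the run stays in $U$ throughout $[k,2k]$ with probability at most $\exp(-ck^\vartheta/\log^3k)$, which tends to zero. Almost surely it does not converge to a point of $U$. Countably many such balls cover all the interpolators at which (4) fails. ∎

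#### 3.2.2 Proof of Theorem 2

**Lemma 4.** Let $F:\mathbb R^P\times\mathbb R^d\to\mathbb R$ be real-analytic. For almost every sample, every $\omega$ for which $F(\omega,\cdot)$ vanishes at $P+1$ of the inputs satisfies $F(\omega,\cdot)\equiv0$.

**Lemma 5.** For almost every sample, the following holds for every interpolator $x$ of every architecture. The vectors $\nabla r_i(x)$, taken over those $i$ with $\nabla_am(x,a_i)\ne\nabla m_*(a_i)$, are linearly independent.

Take a sample for which the following hold:

- the conclusion of Lemma 5;
- $\nabla m_*(a_i)\ne0$ for all $i$;
- the vectors $(a_i,1)$ are in general position;
- the conclusion of Lemma 4, for $F=m$ and $F=m-m_*$, for every depth and all widths.

Almost every sample qualifies, because $m_*$ is analytic and non-constant and there are countably many architectures. Let $x$ be an interpolator with $\operatorname{rank}J(x)\le\rho$.

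*Gradients reach every layer.* Let $I=\{i:\nabla_am(x,a_i)\ne0\}$. By Lemma 5, $|I|\ge n-\rho$, so
$$|I|\ge L\rho(\rho+1)+2.\tag{10}$$
Let $g_l(a)$ be the gradient of the output with respect to the pre-activation $W_l\bar h_{l-1}$. By the chain rule, $g_l(a_i)\ne0$ for all $i\in I$ and $1\le l\le L+1$.

*Every layer has low rank on $I$.* We have $\nabla_{W_{l+1}}r_i=g_{l+1}(a_i)\bar h_l(a_i)^\top$. If some of the vectors $\bar h_l(a_i)$ with $i\in I$ are linearly independent, so are the corresponding rank-one matrices. Therefore
$$\operatorname{rank}\{\bar h_l(a_i):i\in I\}\le\rho,\qquad0\le l\le L.\tag{11}$$
For $l=0$, general position and (10) give $d+1\le\rho$. A network with at most $L$ hidden layers of width at most $\rho$ thus has at most
$$\rho(d+1)+(L-1)\rho(\rho+1)+\rho+1\le L\rho(\rho+1)+1<|I|$$
weights. Call such a network *narrow*.

*Every layer has low rank on $\mathbb R^d$.* Let $\mathcal H_l$ be the space of functions spanned by the coordinates of $\bar h_l$. We show by induction that $\dim\mathcal H_l\le\rho$. This holds for $l=0$.

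Assume it for all layers below $l$. In each hidden layer below $l$, keep at most $\rho-1$ units that form a basis together with the constant. Write the other units as linear combinations of this basis, and absorb the coefficients into the next layer. This shows that any affine combination of $\rho$ units of layer $l$ is computed by a narrow network.

If $\dim\mathcal H_l>\rho$, then the constant and some $\rho$ units of layer $l$ are independent functions. By (11), a nontrivial combination of them vanishes at every $a_i$ with $i\in I$. This combination is a nonzero function computed by a narrow network, which contradicts Lemma 4.

Hence $m(x,\cdot)$ is itself computed by a narrow network. It agrees with $m_*$ at all the inputs, so Lemma 4 gives $m(x,\cdot)\equiv m_*$. This proves (a).

For (b) we use the following lemma.

**Lemma 6.** Let $\sigma$ be analytic and not a polynomial, and let $a_0,\dots,a_n$ be distinct points.

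(a) Some $n+1$ first-layer units have an invertible matrix of values at these points.

(b) Any values at these points are attained by a network with two hidden layers of width $O(\sqrt n)$.

Put
$$\psi(t)=2\sigma(t)-\sigma(2t).\tag{12}$$
Then $\psi(0)=\psi'(0)=0$. The Taylor series of $\sigma$ shows that $\psi(t_0)\ne0$ for some $t_0$.

Choose a new point $a_0$. Lemma 6(b) gives a network $u$ with $u(a_0)=t_0$ and $u(a_i)=0$ for $i\ge1$. Place it beside the teacher, and add $\psi(u)$ to the output through two new units in layer 3. The result is an interpolator. Its test error is positive, because $\psi(u)$ is a nonzero analytic function.

Since $\psi'(0)=0$, the derivatives with respect to weights entering the hidden units of $u$ vanish on the sample. Every other weight enters a teacher unit, one of the two new units, or the output. There are at most $C\sqrt n$ such weights. ∎

#### 3.2.3 Proof of Theorem 3

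Let $\rho=\lfloor8sB\rfloor$, and take a sample for which Theorem 2(a) holds. By Theorem 1(a) and (7), every stable interpolator, and almost surely any limit, satisfies
$$r(x)=0,\qquad\lambda_{\rho+1}(K(x))\le\lambda_0.\tag{13}$$
If $\beta_k\to1$, then $\lambda_0=0$, and Theorem 2(a) gives (b).

For (a), let $\Phi(x)$ be $\|r(x)\|^2$ plus the sum of the principal minors of $K(x)$ of order $\rho+1$. This function is analytic and nonnegative. Its zero set $Z$ consists of the interpolators of rank at most $\rho$, so $\operatorname{err}=0$ on $Z$.

The inequality of Łojasiewicz (1959) states that an analytic function $\Phi$ with nonempty zero set $Z$ satisfies $\operatorname{dist}(x,Z)\le C|\Phi(x)|^c$ on any compact set. Since $\operatorname{err}$ is locally Lipschitz,
$$\operatorname{err}(x)\le C\,\Phi(x)^c,\qquad\|x\|\le R.$$
If $Z$ is empty, the same bound holds by compactness. The sum of minors is the elementary symmetric polynomial of degree $\rho+1$ in the eigenvalues. On the ball, (13) therefore gives $\Phi(x)\le\binom n{\rho+1}\lambda_1^\rho\lambda_0\le C\lambda_0$. This proves (8).

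For (c) we need one more lemma.

**Lemma 7.** Suppose Assumption B holds and the inputs are distinct. Let $x$ be a network that computes $m_*$, and let $\varepsilon>0$.

(a) After $n+1$ zero units are added to each hidden layer, there is $x'$ within distance $\varepsilon$ of $x$ that computes $m_*$ and has $K(x')\succ0$.

(b) If $L\ge2$, then for every $E$ there is a wider interpolator $x'$ with $K(x')\succ0$, $\|K(x')-K(x)\|\le\varepsilon$ and $\operatorname{err}(x')>E$.

Write $\phi=(\phi_1,\dots,\phi_p)$. The matrices $\phi(a_i)\phi(a_i)^\top$ are independent and positive semidefinite, with mean $I$ and norm at most $\Gamma$. For such matrices, the Chernoff bound of Tropp (2012) states that
$$\sum_{i=1}^n\phi(a_i)\phi(a_i)^\top\succeq\frac n2I\tag{14}$$
with probability at least $1-pe^{-n/(8\Gamma)}$. On this event, the projector $\Pi$ onto the range of $K(x_*)$ satisfies
$$\Pi_{ii}=\phi(a_i)^\top\Big(\sum_j\phi(a_j)\phi(a_j)^\top\Big)^{-1}\phi(a_i)\le\frac{2\Gamma}n .$$

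Every eigenvalue $\lambda$ of $K(x_*)$ is at most $G^2$, so $(1+2s\beta)\kappa\lambda\le1/2$. By (3), $\varphi(\lambda)\le1/(s\beta)\le2/s$. Thus
$$n\,\varphi(K(x_*))_{ii}\le4\Gamma/s\le B<b,$$
and the teacher satisfies (5). For $\beta<1$, condition (5) is open in $K$. It therefore holds at the point $x'$ of Lemma 7(a) when $\varepsilon$ is small. Theorem 1(b), applied at $x_*$ and at $x'$, completes the proof. ∎

#### 3.2.4 Proof of Theorem 4

Let $\lambda_*$ be the top eigenvalue of $K$ at the teacher, and suppose the teacher is stable at step size $t\alpha$. By (4) and (6), with $\kappa$ computed at step size $\alpha$,
$$t\kappa\lambda_*<1,\qquad\frac{t\alpha\lambda_*}{2(1-\beta)}\le b.$$
Suppose an interpolator $x'$ satisfies
$$g:=n\max_iK(x')_{ii}<t\lambda_*/2.\tag{15}$$
Then $\kappa\|K(x')\|\le\kappa g<1/2$, and (6) gives $n\varphi(K(x'))_{ii}\le\alpha g/(1-\beta)<b$. So (5) holds at $x'$.

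Condition (15) is open in $K$ and does not involve $\alpha$, $\beta$ or $B$. By Lemma 7(b) and Theorem 1(b), it suffices to find one network that computes the target and satisfies (15). Padding with zero units then covers all larger widths.

For (a), take the teacher and $t=3G^2$. Here $g\le G^2$, and $\lambda_*\ge1$ because of the output bias.

For (b), take $t=1$. Since the target is not constant, the derivative of the teacher with respect to some first-layer bias is a nonzero function. Scaling multiplies this function by $\Lambda$. On the event (14), the corresponding diagonal entry of the Hessian gives $\lambda_*\ge c_0\Lambda^2$, where $c_0>0$ depends only on the unscaled teacher and $\mathcal D$.

Now replace each unit in layer $l$ by $M^l$ copies, and divide its outgoing weights by $M^l$. The function is unchanged. The quantity $\|g_l\|^2$ is divided by $M^l$, and $\|\bar h_l\|^2$ is multiplied by at most $M^l$. Since $\|\nabla_{W_l}m\|_F^2=\|g_l\|^2\|\bar h_{l-1}\|^2$, the new network has
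$$g\le(\Lambda^2/M+M^L)\,G^2,$$
where $G$ refers to the unscaled teacher. Choose an integer $M\ge4G^2/c_0$, and then $\Lambda_0^2>4M^LG^2/c_0$. This gives (15). ∎

## 4 Conclusion

The free parameter of the unified momentum method determines which property of a minimum is tested by mini-batch noise. SG and SHB test the size of the Hessian, while SNAG with momentum near one tests its effective rank. For deep analytic networks with noiseless labels, low rank forces an interpolator to equal the target, whereas a Hessian as small as the teacher's does not. This answers the question of Yang, Lin and Li for the possible limits of training in this setting.

Three questions remain open. The first is to make the constants in (8) explicit. The second is to bound the probability and the time of convergence from a standard initialization. The third is to decide when the rank cap holds almost surely without the Gaussian perturbation.

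## Appendix

### Proof of Lemma 1

Let $q_k=Jw_k$ and $\xi_k=(D_k-I)q_k$, so that $J\mathcal G_k=K(q_k+\xi_k)$. The $\xi_k$ are martingale differences with conditional covariance $\frac nb\operatorname{diag}(q_{k,i}^2)$. Applying $J$ to (1) and solving gives
$$q_k=\mathrm Eq_k-\sum_{t=1}^kT_t(K)\,\xi_{k-t},\qquad\sum_{t\ge1}T_t(\lambda)z^{-t}=\frac{\nu(z)}{\chi(z)},$$
where
$$\nu(z)=\alpha\lambda\big((1+s\beta)z-s\beta\big),\qquad\chi(z)=z^2-(1+\beta-c_1\lambda)z+\beta(1-s\alpha\lambda).$$
Direct computation gives
$$\chi(1)=\alpha\lambda,\qquad\chi(-1)=2(1+\beta)(1-\kappa\lambda),\qquad1-\chi(0)=1-\beta+s\beta\alpha\lambda .$$
For $0<\lambda<1/\kappa$ these three numbers are positive, so both roots of $\chi$ lie in the open unit disc. The variance formula for a stable ARMA(2,1) process then gives
$$\sum_tT_t(\lambda)^2=\frac1{2(1-\chi(0))}\left(\frac{\nu(1)^2}{\chi(1)}+\frac{\nu(-1)^2}{\chi(-1)}\right)=\varphi(\lambda).$$
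For $\lambda=0$ the sum is zero. For $\lambda\ge1/\kappa$, $\chi$ has a real root at most $-1$, which is not a root of $\nu$, so the sum is infinite. Thus $\sum_tT_t(\lambda)^2=\varphi(\lambda)$ in all cases.

Let $u_k=(\mathrm Eq_{k,i}^2)_i$, and let $\odot2$ denote the entrywise square. Orthogonality of martingale differences gives
$$u_k=(\mathrm Eq_k)^{\odot2}+\sum_{t=1}^kM_tu_{k-t},\qquad M_t=\frac nb\,T_t(K)^{\odot2}.\tag{16}$$
Each $M_t$ is symmetric and entrywise nonnegative, and its $i$th row sum is $\frac nb(T_t(K)^2)_{ii}$.

(a) We have $\sum_t\frac1n\mathbf 1^\top M_t\mathbf 1=\operatorname{tr}\varphi(K)/b>1$. So for some $N$ and $\theta<1$, the matrix $M=\sum_{t\le N}\theta^tM_t$ has top eigenvalue $\mu>1$. By the Perron–Frobenius theorem it has a corresponding eigenvector $y\ge0$.

Suppose $S=\sum_k\theta^ku_k$ is finite. By (16), $S\ge MS$ and $S\ge u_0>0$ entrywise. Then $y^\top S\ge\mu\,y^\top S>0$, which is impossible.

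(b) The vectors $Jw_0$ and $Jv_0$ lie in the range of $K$, so $\mathrm Eq_k$ decays geometrically. Let $\mu=\frac nb\max_i\varphi(K)_{ii}<1$. Summing (16) over the coordinates and over $k\le N$ gives
$$\sum_{k\le N}\mathrm E\|q_k\|^2\le C+\mu\sum_{k\le N}\mathrm E\|q_k\|^2 .$$
Hence $\sum_k\mathrm E\|q_k\|^2<\infty$. Since $\|\mathcal G_k\|\le C\|q_k\|$ and $\beta<1$, we also have $\sum_k\mathrm E\|v_k\|^2<\infty$. By (1), $\mathrm E\|w_k\|^2=O(k)$, so the interpolator is stable. ∎

### Proof of Lemma 2

Let $\mathcal T(S)=\mathrm E[A_0SA_0^\top]$ act on symmetric matrices. Choose $\gamma\in(1,1/\theta)$ that is not an eigenvalue of $\mathcal T$, and let $S=(\gamma-\mathcal T)^{-1}(Y_*Y_*^\top)$. For every $N$,
$$S=\sum_{k<N}\gamma^{-k-1}\,\mathrm E[Y_kY_k^\top]+\gamma^{-N}\mathcal T^N(S).$$
If $S\succeq0$, taking traces would bound $\sum_k\gamma^{-k}\mathrm E\|Y_k\|^2$, which is infinite. So $S$ has a negative eigenvalue, and some $P\succ0$ has $\langle P,S\rangle<0$.

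Put $Q=(\mathcal T^*-\gamma)^{-1}P$ and $V(Y)=Y^\top QY$. Then $\mathrm EV(A_0Y)-\gamma V(Y)=Y^\top PY$, and
$$V(Y_*)=\langle Q,(\gamma-\mathcal T)S\rangle=-\langle P,S\rangle>0 .\qquad∎$$

### Proof of Lemma 3

Let $\eta=\alpha/(1-\beta)$ and $z_k=x_k+\frac\beta{1-\beta}v_k$. As in Yang, Lin and Li (2016), $z_{k+1}=z_k-\eta\mathcal G_k$.

Since $J=J(\bar x)$ has full row rank, the interpolators near $\bar x$ form a manifold. The nearest-point projection $\pi$ onto it is smooth near $\bar x$ and satisfies $\|z-\pi(z)\|\le C\|r(z)\|$. On the manifold, $\pi'(x)J(x)^\top=0$. For evaluation at $z_k$, we extend $r$ and $\pi$ from a neighborhood of $\bar x$ to functions with bounded first and second derivatives.

Put $F_k=(r(z_k),v_k)$. Fix a small $\varepsilon$ and a time $k_0$, and condition on the past at $k_0$. Let $\tau$ be the first $k\ge k_0$ with $\|z_k-\bar x\|+\|v_k\|>\varepsilon$.

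*The residual and the velocity.* For $k_0\le k<\tau$, Taylor expansion gives
$$F_{k+1}=\bar A_kF_k+O\big(\varepsilon\|F_k\|+\delta_k\|\zeta_k\|\big),$$
where $\bar A_k$ is the map induced by the linearization on $\big(J(w+\frac\beta{1-\beta}v),\,v\big)$. Since $J$ is onto, the hypothesis shows that
$$\bar V(F)=\sum_{j\ge0}\mathrm E\|\bar A_{j-1}\cdots\bar A_0F\|^2$$
is a finite positive definite quadratic form. It satisfies $\mathrm E\bar V(\bar A_0F)=\bar V(F)-\|F\|^2$. For small $\varepsilon$ and $k<\tau$ it follows that
$$\mathrm E[\bar V(F_{k+1})\mid\text{past}]\le\bar V(F_k)-\tfrac12\|F_k\|^2+C\delta_k^2 .$$
Summing, and using $\bar V(F)\ge\|F\|^2$ for the last term,
$$\mathrm E\sum_{k_0\le k\le\tau}\|F_k\|^2\le C\Xi,\qquad\Xi=\|F_{k_0}\|^2+\sum_{k\ge k_0}\delta_k^2.\tag{17}$$

*Motion along the manifold.* For $k<\tau$, both $\pi'(z_k)J(x_k)^\top$ and $r(x_k)$ are $O(\|F_k\|)$. Hence
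$$\pi(z_{k+1})-\pi(z_k)=-\eta\delta_k\pi'(z_k)\zeta_k+O\big(\|F_k\|^2+\delta_k^2\|\zeta_k\|^2\big).$$
Stopped at $\tau$, the first terms sum to a martingale with total variance at most $C\Xi$. By (17), the remainders have expected total size at most $C\Xi$. So $\pi(z_{k\wedge\tau})$ converges almost surely.

By the inequalities of Doob and Markov, the three quantities
$$\sup_{k_0\le k\le\tau}\|F_k\|,\qquad\sup_{k_0\le k<\tau}\|z_{k+1}-z_k\|,\qquad\sup_{k_0\le k\le\tau}\|\pi(z_k)-\pi(z_{k_0})\|$$
tend to zero in probability as $\Xi\to0$. For $k<\tau$ we also have $\|z_k-\bar x\|\le C\|F_k\|+\|\pi(z_k)-\bar x\|$. Therefore $\Pr(\tau=\infty)\ge1/2$ if $k_0$ is large and $(z_{k_0},v_{k_0})$ is close enough to $(\bar x,0)$. On this event $F_k\to0$ almost surely, and $x_k$ converges to an interpolator within $\varepsilon$ of $\bar x$.

*Reaching the neighborhood.* Given the past, the pair $(\mathcal G_{k_0-2},\mathcal G_{k_0-1})$ has an everywhere positive density. If $c_2\ne0$, the affine map from this pair to $(z_{k_0},v_{k_0})$ is invertible, because $\beta\ne1$. If $c_2=0$, then $v_k\equiv0$ and $z_{k_0}$ has an everywhere positive density. In both cases the required state is reached with positive probability. ∎

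### Proof of Lemma 4

It suffices to treat the inputs $a_1,\dots,a_{P+1}$. Suppose $F(\omega,\cdot)\not\equiv0$ vanishes at all of them. By analyticity it vanishes to finite order at each. So there are multi-indices $\nu_i$ with
$$\partial_a^{\nu_i}F(\omega,a_i)=0,\qquad\nabla_a\partial_a^{\nu_i}F(\omega,a_i)\ne0,\qquad1\le i\le P+1 .$$
For fixed multi-indices, these conditions define a submanifold of $\mathbb R^P\times\mathbb R^{(P+1)d}$ of codimension $P+1$. Its dimension is $(P+1)d-1$, so its projection to the inputs has measure zero. There are countably many choices of multi-indices. ∎

### Proof of Lemma 5

Fix an architecture and a set $I$ of indices. Consider the map
$$\Psi\big(x,(a_i)_{i\in I}\big)=\big(m(x,a_i)-m_*(a_i)\big)_{i\in I}$$
on the open set where $\nabla_am(x,a_i)\ne\nabla m_*(a_i)$ for all $i\in I$. Its derivative in the inputs is onto, so $\Psi^{-1}(0)$ is a manifold.

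By Sard's theorem, almost every $(a_i)_{i\in I}$ is a regular value of the projection of this manifold to the inputs. At a point above a regular value, every direction $\dot a$ has some $\dot x$ with $\partial_x\Psi\,\dot x=-\partial_a\Psi\,\dot a$. Hence $\partial_x\Psi$ is onto, and its rows $\nabla r_i(x)$ are independent. There are countably many architectures and sets $I$. ∎

### Proof of Lemma 6

Let $t(a)$ be a linear function that takes distinct values at the given points. Choose $z\in\mathbb R$ at which neither $\sigma$ nor any of its derivatives vanishes. This is possible because each has only countably many zeros. As $\varepsilon\to0$, the $\ell$th finite difference in $i$ of $\sigma(z+i\varepsilon t)$, divided by $\varepsilon^\ell$, tends to $\sigma^{(\ell)}(z)t^\ell$. So the units $\sigma(z+i\varepsilon t)$ with $0\le i\le j$ have linear combinations $p_0,\dots,p_j$ that approximate $1,t,\dots,t^j$ arbitrarily well at the given points. Taking $j=n$ and using the Vandermonde determinant proves (a).

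For (b), take $j=\lceil\sqrt{n+1}\rceil$. Add second-layer units $\sigma(z+i\varepsilon'p_j)$ for $0\le i<j$, each with output weight one. The span of the derivatives of the output with respect to the second-layer weights contains the functions $p_\ell\,\sigma'(z+i\varepsilon'p_j)$. Finite differences in $i$ then approximate all the monomials $t^{\ell+j\ell'}$ with $0\le\ell,\ell'<j$.

These monomials span $\mathbb R^{n+1}$ on the given points. For small $\varepsilon$ and $\varepsilon'$, the map from weights to values therefore has a surjective derivative, and its image has an interior point. Every vector of values is then a multiple of the difference of two such networks. ∎

### Proof of Lemma 7

(a) Choose a new point $a_0$. Let the added units form a separate side network with zero output weights, so that the function computed is unchanged. Apply Lemma 6(a) layer by layer. This gives side weights for which every side layer has an invertible matrix of values at $a_0,\dots,a_n$.

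The product of these determinants is a nonzero analytic function of the side weights. It is therefore nonzero at side weights arbitrarily close to zero. At such weights, the derivatives with respect to the side output weights already have rank $n$, so $K\succ0$.

(b) Start from the network in (a), with side weights so small that $K$ has changed by at most $\varepsilon/2$. Let $\psi$ and $t_0$ be as at (12). Some linear combination $u$ of the side units in layer $L-1$ has $u(a_0)=t_0$ and $u(a_i)=0$ for $i\ge1$.

Add to layer $L$ a total of $M$ pairs of units $\sigma(u)$ and $\sigma(2u)$, with output weights $2M^{-2/3}$ and $-M^{-2/3}$. The network now computes $m_*+M^{1/3}\psi(u)$. It is an interpolator, and its test error tends to infinity with $M$.

On the sample, the derivatives with respect to the old weights are unchanged, because $\psi'(0)=0$. Those with respect to the new output weights vanish, because $\sigma(0)=0$. There are $O(M)$ new incoming weights, each with derivative $O(M^{-2/3})$. So $K$ increases by a positive semidefinite matrix of norm $O(M^{-1/3})$. Taking $M$ large completes the proof. ∎
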